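\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title[The binary glow of Hadamard matrices]{The binary glow of Hadamard matrices: congruences and universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The binary glow of a real Hadamard matrix $H$ of order $N\geq4$ is the law of $\langle a,Hb\rangle$, for random sign vectors $a,b$. Banica found that modulo $8$ it splits in the ratio $3:1$. We ask what happens for the other moduli. Modulo $16$ we obtain an exact formula in terms of the $2$-rank of $H$, which shows that the glow singles out the Walsh matrices among the Hadamard matrices. Modulo a multiple $q\leq N/(2n)$ of $16$, where $n=\log_2N$, any further bias is at most $2^{-n^2/4+O(n)}$. When $9\nmid N$ it is at most $2^{-n^2/2+O(n)}$, and the Walsh matrices attain this at $q=32$. We deduce that, in total variation, the heavy part of the $3:1$ splitting is independent of $H$ up to $O(N^{-1})$, and the light part up to $O(N^{-9})$. Both exponents are optimal.
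\end{abstract}

\maketitle

\tableofcontents

\section*{Introduction}

A real Hadamard matrix of order $N$ is an $N\times N$ array of signs $H$ satisfying $HH^t=NI$. Apart from $N=1,2$, which we leave aside, the order is a multiple of $4$. The standard examples are the Walsh matrices $W_N=((-1)^{\langle u,v\rangle})$, where $N=2^n$ and $u,v\in\mathbb F_2^n$. Matrices which differ by signed permutations of the rows and columns are regarded as equivalent. Two classical invariants for this relation are the $2$-rank, which comes from coding theory, and the profile, which records the correlations between four rows. See \cite{ake}, \cite{cmw}.

The binary glow, introduced by Banica \cite{ba1}, \cite{ba2}, is an invariant of a probabilistic nature. It is the law $\mu$ of the following variable, where $a,b\in\{\pm1\}^N$ are independent and uniform:
$$\Omega=\sum_{ij}a_ib_jH_{ij}$$

Two general facts about $\mu$ are established in \cite{ba2}. The first is that $\Omega/N$ is asymptotically Gaussian. The second is that $\Omega$ is biased modulo $8$, in a way which is the same for all $H$:
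$$\mu=\frac{3}{4}\,\mu^0+\frac{1}{4}\,\mu^1$$
Here $\mu^0,\mu^1$ are probability measures on $N+8\mathbb Z$ and $N+4+8\mathbb Z$. On numerical grounds, it is suggested in \cite{ba1}, \cite{ba2} that there is no other general algebraic law. See also \cite{ba3}.

We consider here a question which does not seem to have been raised: what is the law of $\Omega$ modulo other integers, and what does it remember about $H$? There are two reasons for asking this:
\begin{enumerate}
\item Invariants. It is asked in \cite{ba1} which algebraic invariants of $H$ are encoded by the glow. The Gaussian limit and the law modulo $8$ encode none.

\item Universality. Conjecture 4.4 in \cite{ba1} predicts, without a rate, that $\mu$ is very close to a measure depending only on $N$. Closeness of the moments does not control the individual masses $\mu(k)$, and for these one has to understand all the congruence biases.
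\end{enumerate}

The answer is that there is exactly one more modulus at which a bias of polynomial size can occur, namely $16$. Normalize $H$ so that its first row and column consist of $1$ entries, write $H_{ij}=(-1)^{B_{ij}}$, and let $r=r(H)$ be the rank of $B$ over $\mathbb F_2$. We set $n=\log_2N$, whether or not this is an integer.

\bigskip

\noindent {\bf Theorem A.} {\em Let $H$ be a real Hadamard matrix of order $N\geq4$.
\begin{enumerate}
\item The law of $\Omega$ modulo $16$ is an explicit function of $N$ and $r$. When $8\mid N$ we have:
$$P(\Omega\equiv N\bmod 16)=\frac{3}{8}+2^{-r-3}+2^{-N/2-1}$$
In particular, a Hadamard matrix with the same glow as $W_N$ is equivalent to $W_N$.

\item If $16\mid q$ and $q\leq N/(2n)$, then for any integer $k$ we have
$$\left|P(\Omega\equiv k\bmod q)-\frac{16}{q}P(\Omega\equiv k\bmod 16)\right|\leq2^{-\alpha n^2+O(n)}$$
with $\alpha=1/2$ if $9\nmid N$, and $\alpha=1/4$ if $9\mid N$. For $H=W_N$, $q=32$, $k=0$ and $N$ large, the left side equals $2^{-n^2/2+O(n)}$.
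\end{enumerate}}

\bigskip

The estimate behind (2) beats every power of $N$, and this allows us to find the exact rate in the universality conjecture. The two components of the glow turn out to behave very differently. Consider the normalized fourth moment of the profile, which lies in $[0,1]$:
$$\gamma(H)=\frac{1}{N^7}\sum_{i_1i_2i_3i_4}\Big(\sum_jH_{i_1j}H_{i_2j}H_{i_3j}H_{i_4j}\Big)^4$$
We write $\tO$ for a bound which holds up to a fixed power of $\log N$.

\bigskip

\noindent {\bf Theorem B.} {\em For real Hadamard matrices $H,K$ of the same order $N\geq4$ we have
\begin{eqnarray*}
\|\mu^0_H-\mu^0_K\|_{TV}&=&\frac{1}{6}\left|2^{-r(H)}-2^{-r(K)}\right|+\tO(N^{-2})\\
\|\mu^1_H-\mu^1_K\|_{TV}&=&\Lambda\,|\gamma(H)-\gamma(K)|\,N^{-9}+\tO(N^{-10})
\end{eqnarray*}
with $\Lambda>0$ an explicit constant. These distances are $O(N^{-1})$ and $O(N^{-9})$, and both orders are attained along the powers of $2$.}

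\bigskip

The second formula is an asymptotic counterpart to an observation in \cite{ba1}, where $\mu^1$ was found by computer to be independent of $H$ at $N=16$, but not at $N=24$.

Point probabilities of bilinear and quadratic forms in random signs have been studied in much greater generality, notably by Costello \cite{cos} and by Kwan, Sah, Sauermann and Sawhney \cite{kss}. Those results give upper bounds, or estimates up to constant factors. Like \cite{kss} we work with the characteristic function, and we bound it through the level sets of a sum of squared sines, in the manner of Hal\'asz \cite{hal}.

The main new step is Lemma 2.1. Suppose that $\theta Hb$ is close to $\pi\mathbb Z^N$, and switch $t$ random entries of $b$. Each switched column leaves a trace of size about $|\cos4\theta|^t$ in the phases of the new row sums, and we show that this trace stays visible until it drops to about $N^{-1/2}$. The switches can then be undone one at a time, from short lists of candidates, and so such vectors $b$ must be rare. The lists are bounded by Parseval's identity, as in the list decoding of the Hadamard code \cite{gle}.

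Section 1 deals with the moduli $8$ and $16$. In sections 2 and 3 we complete the proof of Theorem A and prove Theorem B, and section 4 lists some consequences and questions.

\section{Small moduli}

From now on $H\in M_N(\pm1)$ is Hadamard, $N\geq4$, and $n=\log_2N$. We write $\ii=\sqrt{-1}$. Implied constants are absolute unless stated otherwise.

\begin{definition}
For $a,b\in\{\pm1\}^N$ independent and uniform, we set $S=Hb$ and $\Omega=\sum_ia_iS_i$. The glow $\mu$ is the law of $\Omega$, and its characteristic function is:
$$\phi(\theta)=\E\,e^{\ii\theta\Omega}=\E\prod_i\cos(\theta S_i)$$
\end{definition}

Equivalent matrices have the same glow, so we may assume that $H$ is dephased, meaning that its first row and column consist of $1$ entries. Write $H_{ij}=1-2B_{ij}$ and $b_j=1-2x_j$, with $B_{ij},x_j\in\{0,1\}$. With $|x|=\sum_jx_j$, orthogonality gives:
\begin{equation}\label{rows}
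S_i=N\delta_{i1}-2|x|+4(Bx)_i,\qquad\sum_iS_i^2=N^2
\end{equation}

We call $b$ even or odd according to the parity of $|x|$. Modulo $4$, all the $S_i$ are $0$ when $b$ is even, and all are $2$ when $b$ is odd. Also, an integer has the parity of its square, so:
\begin{equation}\label{sign}
S\in m\mathbb Z^N\implies\prod_i(-1)^{S_i/m}=(-1)^{N^2/m^2}
\end{equation}

We will need the splitting from \cite{ba1}, \cite{ba2} in the following pointwise form:

\begin{proposition}
Modulo $8$ we have $\Omega\equiv N+4$ when $a,b$ are both odd, and $\Omega\equiv N$ otherwise.
\end{proposition}

\begin{proof}
Write $a_i=1-2u_i$. The column sums of $H$ are $N,0,\ldots,0$, so $\sum_iS_i=\pm N$. Thus $\Omega=\pm N-2\sum_iu_iS_i$, and by \eqref{rows} this is $N+4|u||x|$ modulo $8$.
\end{proof}

We denote by $\mu^0,\mu^1$ the laws of $\Omega$ conditioned on $\Omega\equiv N$ and on $\Omega\equiv N+4$ modulo $8$. These are the measures $\mu^{even},\mu^{odd}$ of \cite{ba2}, in this order if $8\mid N$, and in the opposite order otherwise.

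Let $r$ be the rank of $B$ over $\mathbb F_2$. This is an invariant of the equivalence class. Indeed, if $H$ is obtained by dephasing $((-1)^{A_{ij}})$, then $r$ is the rank of the bilinear form defined by $A$ on the vectors of even weight, and sign switches do not affect this form. The next facts are well known, see \cite{ake}, \cite{hoh}:

\begin{lemma}
The $2$-rank has the following properties:
\begin{enumerate}
\item $r\geq n$, with equality precisely when $H$ is equivalent to a Walsh matrix.

\item $r=N-2$ when $N\equiv4\bmod8$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The rows of $B$ are $N$ distinct vectors in a space with $2^r$ elements. In case of equality they fill this space. The columns are then $N$ distinct linear forms on it, hence all of them, and we recognize $W_N$. The converse is clear.

(2) Let $B'$ be $B$ without its first row and column. Subtracting the first row of $H$ from the others gives $|\det H|=2^{N-1}|\det B'|$. Since $|\det H|=N^{N/2}$ has $2$-adic valuation $N$, we get $\det B'\equiv2\bmod4$. By the Smith normal form, $B'$ has corank $1$ over $\mathbb F_2$.
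\end{proof}

The rank enters the glow through the following count:

\begin{lemma}
If $8\mid N$ then $P(S\in8\mathbb Z^N)=2^{-r-2}+2^{-N/2-1}$. If $N\equiv4\bmod8$, this probability is $0$.
\end{lemma}

\begin{proof}
The second assertion follows from $\sum_iS_i^2=N^2$. Assume $8\mid N$, and let $C\subset\mathbb F_2^N$ be spanned by the rows of $B$ and the all-one vector. The first column of $B$ vanishes, so $\dim C=r+1$. By \eqref{rows}, used first at $i=1$, we have $S\in8\mathbb Z^N$ if and only if $x\in C^\perp$ and $4$ divides $|x|$.

The generators of $C$ have weights $0,N/2,N$, which are multiples of $4$, and pairwise overlaps $0,N/4,N/2$, which are even. So all the weights in $C$ are multiples of $4$, and the MacWilliams identity gives:
$$\sum_{x\in C^\perp}\ii^{|x|}=\frac{1}{|C|}\sum_{y\in C}(1+\ii)^{N-|y|}(1-\ii)^{|y|}=(1+\ii)^N=2^{N/2}$$

The weights in $C^\perp$ are even, so the number of admissible $x$ is $\frac{1}{2}(2^{N-r-1}+2^{N/2})$.
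\end{proof}

This leads to the first part of Theorem A:

\begin{theorem}
The classes $N,N+4,N+8,N+12$ modulo $16$ have the following masses under $\mu$:
\begin{enumerate}
\item $\frac{3}{8}+\delta,\ \frac{1}{8},\ \frac{3}{8}-\delta,\ \frac{1}{8}$, with $\delta=2^{-r-3}+2^{-N/2-1}$, when $N\equiv0\bmod8$.

\item $\frac{3}{8},\ \frac{1}{8}-\delta,\ \frac{3}{8},\ \frac{1}{8}+\delta$, with $\delta=2^{-N/2-2}$, when $N\equiv4\bmod8$.
\end{enumerate}
Thus the glow determines $r$, and any Hadamard matrix having the glow of $W_N$ is equivalent to $W_N$.
\end{theorem}

\begin{proof}
We compute $\phi(\pi/8)$. Let $M=\lfloor N/8\rfloor$. For an odd integer $u$ we have $\cos(\pi u/4)=2^{-1/2}(-1)^{(u^2-1)/8}$. Taking $u=S_i/2$, we find that for every odd $b$:
$$\prod_i\cos\frac{\pi S_i}{8}=2^{-N/2}(-1)^{N(N-4)/32}=2^{-N/2}(-1)^M$$

For $b$ even the product vanishes unless $S\in8\mathbb Z^N$, in which case it is $(-1)^M$, by \eqref{sign}. Lemma 1.4 now gives:
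\begin{equation}\label{eighth}
(-1)^M\phi(\pi/8)=\begin{cases}
2^{-r-2}+2^{-N/2}&{\rm if}\ N=8M\\
2^{-N/2-1}&{\rm if}\ N=8M+4
\end{cases}
\end{equation}

By symmetry the classes $\pm4$ modulo $16$ have equal masses, and $\phi(\pi/8)$ is the mass of the class $0$ minus that of the class $8$. Together with Proposition 1.2, this gives (1) and (2). For the last assertion, $N$ is recovered from $\E\,\Omega^2=N^2$, and Lemma 1.3 applies.
\end{proof}

As a check, the tables in \cite{ba1} give $\phi(\pi/8)=\frac{1}{8},-\frac{3}{32},-\frac{1}{128}$ at $N=4,8,12$, in agreement with \eqref{eighth}.

\section{Large moduli}

We show here that $\phi$ is extremely small away from $\frac{\pi}{8}\mathbb Z$. Consider the quantities:
$$\Phi(\theta)=\E\prod_i|\cos(\theta S_i)|,\qquad Q_\theta=\sum_i\sin^2(\theta S_i)$$

Since $\cos^2z\leq e^{-\sin^2z}$, they are related as follows:
\begin{equation}\label{level}
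|\phi(\theta)|\leq\Phi(\theta)\leq e^{-n^2/2}+P(Q_\theta\leq n^2)
\end{equation}

The $S_i$ are even, and $\sum_iS_i^2=N^2$, so for $m\in\mathbb Z$ and $\eta\in\mathbb R$ we have:
\begin{equation}\label{rules}
Q_{\theta+\pi/2}=Q_\theta,\qquad Q_{m\theta}\leq m^2Q_\theta,\qquad Q_{\theta+\eta}\leq2Q_\theta+2N^2\eta^2
\end{equation}

Our main tool is a bound for the level sets of $Q_\theta$. It costs nothing to allow phases $\psi\in\mathbb R^N$, so for $L\geq0$ we set:
$$\mathcal B=\left\{b\in\{\pm1\}^N\ \Big|\ \sum_i\sin^2(\theta S_i-\psi_i)\leq L\right\}$$

\begin{lemma}
Let $\tau_s=|\sin4\theta|\cdot|\cos4\theta|^{s-1}$. If $t\geq1$ is an integer with $N\tau_t^2\geq64\max(t^3,L)$, then:
$$P(\mathcal B)\leq2\prod_{s=1}^t\frac{16}{N\tau_s^2}$$
\end{lemma}

\begin{proof}
For $c\in\{\pm1\}^N$ and a column index $j$, let:
$$A(c,j)=\frac{1}{N}\sum_ie^{-2\ii(\theta(Hc)_i-\psi_i)}H_{ij}$$
By orthogonality we have $\sum_j|A(c,j)|^2=1$, for every $c$.

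Given $b$ and indices $j_1,\ldots,j_t$, let $b^{(0)}=b$, and let $b^{(s)}$ be $b^{(s-1)}$ with its entry $j_s$ switched. We call the sequence legible for $b$ when:
$$|A(b^{(s)},j_s)|\geq\tau_s/4\qquad(s=1,\ldots,t)$$
We will count the pairs formed by a vector and a legible sequence in two ways.

(1) \underline{Upper bound.} Start from $b^{(t)}$, for which there are $2^N$ choices. Once $b^{(s)}$ is known, there are at most $16/\tau_s^2$ choices for $j_s$, and each determines $b^{(s-1)}$. So there are at most $2^N\prod_s(16/\tau_s^2)$ pairs.

(2) \underline{Lower bound.} It is enough to show that each $b\in\mathcal B$ has at least $N^t/2$ legible sequences. Fix $b\in\mathcal B$, choose $j_1,\ldots,j_t$ independently and uniformly, and set $v_l(i)=b_{j_l}H_{ij_l}$. The vectors $v_1,\ldots,v_t$ are independent, and with $\sigma_i=S_i/N$ we have:
$$\E\,v_l(i)=\sigma_i,\qquad\E\,v_l(i)v_l(k)=0\quad(i\neq k),\qquad\sum_i|\sigma_i|\leq\sqrt N$$

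It follows that the law of $v_l(i)$ is at $\ell^1$ distance $|\sigma_i|$ from the uniform law. Likewise, for $i\neq k$ the law of $(v_l(i),v_l(k))$ is at $\ell^1$ distance $|\sigma_i\sigma_k|$ from the product of its marginals. Now fix $s\leq t$, and consider:
$$Y_i=v_s(i)\,e^{4\ii\theta(v_1(i)+\ldots+v_s(i))},\qquad Y=\frac{1}{N}\sum_iY_i$$

If the signs $v_l(i)$ were uniform, the mean of $Y_i$ would be $z=\ii\sin4\theta\,(\cos4\theta)^{s-1}$, which has modulus $\tau_s$. Since $|Y_i|=1$, and $\ell^1$ distances are subadditive under products of probability measures, we obtain:
$$|\E\,Y_i-z|\leq t|\sigma_i|,\qquad|{\rm Cov}(Y_i,Y_k)|\leq t|\sigma_i\sigma_k|\quad(i\neq k)$$

Summing over the indices gives:
$$\E|Y-z|^2={\rm Var}(Y)+|\E\,Y-z|^2\leq\frac{1+t}{N}+\frac{t^2}{N}\leq\frac{3t^2}{N}$$

As $\tau_s\geq\tau_t$, the probability that $|Y|<\tau_s/2$ is at most $12t^2/(N\tau_t^2)\leq3/(16t)$. The probability that two of the indices coincide is at most $t^2/N\leq1/64$. So, with probability at least $1/2$, the indices are distinct and $|Y|\geq\tau_s/2$ holds for each $s$.

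In this situation $Hb^{(s)}=S-2(v_1+\ldots+v_s)$, and therefore:
$$b_{j_s}A(b^{(s)},j_s)=\frac{1}{N}\sum_ie^{-2\ii(\theta S_i-\psi_i)}Y_i$$

This differs from $Y$ by at most $\frac{2}{N}\sum_i|\sin(\theta S_i-\psi_i)|\leq2\sqrt{L/N}\leq\tau_s/4$. Hence the sequence is legible, as required.
\end{proof}

Taking $t$ almost as large as allowed, we obtain:

\begin{lemma}
Fix $c,\rho\in(0,1)$. If $|\sin4\theta|\geq c$, $\cos^24\theta\geq\rho$ and $n^3\leq L\leq N$, then
$$\log_2P(\mathcal B)\leq-\frac{n^2-(\log_2L)^2}{2\log_2(1/\rho)}+O(n)$$
with the implied constant depending only on $c,\rho$.
\end{lemma}

\begin{proof}
Let $\lambda=\log_2(1/\rho)$ and $T=(n-\log_2L)/\lambda$. Take $t=\lfloor T\rfloor-C$, where $C$ is a fixed positive integer with $c^2\rho^{-C}\geq64\max(1,\lambda^{-3})$. If $t<1$ then $n-\log_2L=O(1)$, and there is nothing to prove.

Otherwise, we have $N\tau_s^2\geq c^2N\rho^s$ for all $s$. In particular $N\tau_t^2\geq c^2\rho^{-C}L$, while $t^3\leq L/\lambda^3$. So Lemma 2.1 applies, and gives:
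$$\log_2P(\mathcal B)\leq-\sum_{s=1}^t(n-\lambda s)+O(t)=-nT+\frac{\lambda T^2}{2}+O(n)$$
Substituting the value of $T$ finishes the proof.
\end{proof}

Very small angles need a separate argument. We use the concentration inequality on the cube \cite[Theorem 5.3]{blm}, in the following form. Let $\Delta_jf(b)$ be the change in $f:\{\pm1\}^N\to\mathbb R$ when $b_j$ is switched. If $\sum_j(\Delta_jf)^2\leq v$ everywhere, then $P(f<\E f-u)\leq e^{-u^2/v}$ for all $u>0$.

\begin{lemma}
For $0<|\eta|\leq N^{-1/3}$ we have:
$$P\left(Q_\eta<\tfrac{1}{5}\min(N,N^2\eta^2)\right)\leq\exp(-N^{1/3}/1600)$$
\end{lemma}

\begin{proof}
Let $w=N\eta^2$, so that $w\leq N^{1/3}$. Each $S_i$ is a sum of $N$ independent signs, so:
$$\E\,Q_\eta=\frac{N}{2}\left(1-(\cos2\eta)^N\right)\geq\frac{N}{2}(1-e^{-2w})\geq\frac{2N}{5}\min(1,w)$$

Switching $b_j$ adds $-2b_jH_{ij}$ to $S_i$, and Taylor's formula gives:
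$$|\Delta_jQ_\eta|\leq2|\eta|\cdot\Big|\sum_iH_{ij}\sin(2\eta S_i)\Big|+4w$$

We square, sum over $j$, and use orthogonality:
$$\sum_j(\Delta_jQ_\eta)^2\leq8w\sum_i\sin^2(2\eta S_i)+32Nw^2\leq64Nw^2$$

The probability in the statement is thus at most $\exp(-N\min(1,w^{-2})/1600)$.
\end{proof}

We can now treat all the angles at once. Recall that $\alpha=1/2$ if $9\nmid N$, and $\alpha=1/4$ if $9\mid N$.

\begin{proposition}
If $\theta$ is at distance at least $10n/N$ from $\frac{\pi}{8}\mathbb Z$, then:
$$|\phi(\theta)|\leq\Phi(\theta)\leq2^{-\alpha n^2+O(n)}$$
\end{proposition}

\begin{proof}
We may assume that $N$ is large. By \eqref{level}, we have to bound the probability of the event $Q_\theta\leq n^2$. Dirichlet's approximation theorem provides $d\in\{1,2,3\}$ and $l\in\mathbb Z$ such that $\eta=d\theta-l\pi/4$ satisfies $|\eta|\leq\pi/16$. There are four cases, in which we use \eqref{rules} freely, and take $\psi=0$.

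(1) \underline{Case $|\eta|\geq1/100$.} On our event $Q_{d\theta}\leq n^3$. Also $\cos^2(4d\theta)=\cos^2(4\eta)\geq1/2$ and $|\sin4d\theta|\geq\sin(1/25)$. Lemma 2.2 gives the bound $2^{-n^2/2+O(n)}$.

(2) \underline{Case $\frac{1}{2}N^{-1/3}\leq|\eta|<1/100$.} Choose an integer $m$ with $1/100\leq m|\eta|\leq1/50$. Then $m\leq N^{1/3}$, so on our event $Q_{md\theta}\leq N^{3/4}$. Lemma 2.2 applies to the angle $md\theta$, with $c=\sin(1/25)$, $\rho=2^{-1/4}$ and $L=N^{3/4}$, and gives $2^{-7n^2/8+O(n)}$.

(3) \underline{Case $10n/N\leq|\eta|<\frac{1}{2}N^{-1/3}$.} On our event $Q_{2\eta}=Q_{2d\theta}\leq36n^2$, whereas $\frac{1}{5}\min(N,4N^2\eta^2)\geq80n^2$. Lemma 2.3 gives $\exp(-N^{1/3}/1600)$.

(4) \underline{Case $|\eta|<10n/N$.} By our assumption on $\theta$, the angle $\theta_0=l\pi/(4d)$ is not in $\frac{\pi}{8}\mathbb Z$. Thus $d=3$ and $3\nmid l$, and so $\cos^24\theta_0=1/4$. On our event $Q_{\theta_0}\leq202n^2$, and Lemma 2.2, with $L=n^3$, gives $2^{-n^2/4+O(n)}$.

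It remains to improve on this last case when $9\nmid N$. Each $S_i$ not divisible by $3$ contributes at least $\sin^2(\pi/12)$ to $Q_{\theta_0}$. So on our event the vector $S\bmod3$ has $O(n^2)$ nonzero entries, which leaves $2^{O(n^3)}$ possibilities for it.

On the other hand, $\det H$ has $3$-adic valuation at most $N/2$, so the kernel of $H$ over $\mathbb F_3$ has dimension at most $N/2$. An affine subspace of dimension $m$ projects injectively onto some $m$ coordinates, and so contains at most $2^m$ sign vectors, as in \cite{odl}. Our event has therefore probability at most $2^{-N/2+O(n^3)}$.
\end{proof}

For the Walsh matrices, the bias at each power of $2$ can be computed:

\begin{proposition}
Fix $\ell\geq0$, and let $\theta=\pi j/2^{\ell+2}$ with $j$ odd. For $H=W_N$ we have
$$\phi(\theta)=2^{-D}+O(e^{-cN}),\qquad D=\sum_{s=0}^\ell(\ell+1-s)\binom{n}{s}$$
where $c>0$ and the implied constant depend only on $\ell$.
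\end{proposition}

\begin{proof}
We use a standard fact: a nonzero multilinear polynomial of degree at most $\ell$, with coefficients in an abelian group, is nonzero at $N/2^\ell$ or more points of $\{0,1\}^n$. Indeed, pick a monomial of top degree. However we fix the variables outside it, this monomial survives, and the restricted function is nonzero.

Assume $n\geq\ell+3$. With $u^I=\prod_{s\in I}u_s$, the entries of $W_N$ are:
$$\prod_s(1-2u_sv_s)=\sum_I(-2)^{|I|}u^Iv^I\qquad(u,v\in\{0,1\}^n)$$

Setting $X_I=\sum_vx_vv^I$, we deduce the following congruence:
$$S_u=N\delta_{u0}-2(W_Nx)_u\equiv\sum_{|I|\leq\ell}(-2)^{|I|+1}X_Iu^I\mod 2^{\ell+2}$$

If the polynomial on the right is nonzero, then $\prod_u\cos(\theta S_u)=O(e^{-cN})$, by the above fact. If it is zero then the product is $1$, by \eqref{sign}. The latter happens exactly when $(X_I)$ vanishes in the group $\prod_{|I|\leq\ell}\mathbb Z/2^{\ell+1-|I|}\mathbb Z$, which has order $2^D$.

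A nontrivial character of this group, evaluated at $(X_I)$, has the form $\prod_ve^{2\pi\ii x_vf(v)}$, with $f$ a nonzero multilinear polynomial of degree at most $\ell$ over $2^{-\ell-1}\mathbb Z/\mathbb Z$. Its mean has modulus $\prod_v|\cos\pi f(v)|=O(e^{-cN})$, by the same fact. Fourier inversion shows that $(X_I)$ vanishes with probability $2^{-D}+O(e^{-cN})$.
\end{proof}

The second part of Theorem A follows:

\begin{theorem}
If $16\mid q$ and $q\leq N/(2n)$, then for any integer $k$:
$$\left|P(\Omega\equiv k\bmod q)-\frac{16}{q}P(\Omega\equiv k\bmod 16)\right|\leq2^{-\alpha n^2+O(n)}$$
For $H=W_N$, $q=32$ and $k=0$, the left side is asymptotic to $2^{-(n^2+3n)/2-4}$.
\end{theorem}

\begin{proof}
The difference equals $\frac{1}{q}\sum_\theta e^{-\ii k\theta}\phi(\theta)$, where $\theta$ runs over the multiples of $2\pi/q$ in $[0,2\pi)$ which are not in $\frac{\pi}{8}\mathbb Z$. These are at distance at least $2\pi/q\geq10n/N$ from $\frac{\pi}{8}\mathbb Z$, so Proposition 2.4 applies. At $q=32$ they are the $16$ odd multiples of $\pi/16$, and we use Proposition 2.5 with $\ell=2$, where $D=\binom{n}{2}+2n+3$.
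\end{proof}

\section{Universality}

We turn now to the individual masses $\mu(k)$. We write $\tO(f)$ for $O(n^Cf)$ with $C$ absolute, and we call a quantity negligible if it is $O_A(N^{-A})$ for every $A$. All statements being asymptotic, we assume that $N$ is large.

The function $\phi$ has period $\pi/2$, so by Proposition 2.4 we only have to study it near the points $0,\pm\pi/8,\pi/4$. We write $\phi=\phi_{ev}+\phi_{odd}$ for its decomposition into the contributions of the even and of the odd vectors $b$.

Throughout this section $|y|\leq10n$ and $z_i=yS_i/N$, so that $\sum_iz_i^2=y^2$. Let $\mathcal E$ be the event $\max_i|S_i|\leq n\sqrt N$. By Hoeffding's inequality its complement has negligible probability, and on $\mathcal E$ we have $z_i=\tO(N^{-1/2})$.

\begin{lemma}
The following hold, uniformly in $y$, up to negligible errors:
\begin{enumerate}
\item $\phi(y/N)=e^{-y^2/2}\big(1-\frac{y^4}{4N}\big)+\tO(N^{-2})$.

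\item $\phi_{ev}(y/N)=\phi_{odd}(y/N)=\frac{1}{2}\phi(y/N)$.

\item $\phi_{odd}(\pi/4+y/N)=\phi_{odd}(\pm\pi/8+y/N)=0$.

\item $\phi(\pi/4+y/N)=\frac{1}{2}(-1)^{N/4}\phi(y/N)$.

\item $\phi(\pm\pi/8+y/N)=\phi(\pi/8)e^{-y^2/2}+\tO(N^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) On $\mathcal E$ we have $\prod_i\cos z_i=e^{-y^2/2}(1-\frac{1}{12}\sum_iz_i^4)+\tO(N^{-2})$. We take the mean, using $\E\,S_i^4=3N^2-2N$, and the bound $\sum_iz_i^4\leq y^4$ outside $\mathcal E$.

(2) Averaging over $b$ first, we get:
$$\phi_{ev}(\theta)-\phi_{odd}(\theta)=\E\left(b_1\ldots b_Ne^{\ii\theta\Omega}\right)=\E\prod_j\ii\sin(\theta(H^ta)_j)$$
At $\theta=y/N$ this has modulus at most $(y^2/N)^{N/2}$, by the arithmetic-geometric mean inequality.

(3) For $b\in\mathcal E$ odd, each of the $N$ factors $\cos(\theta S_i)$ has modulus at most $2^{-1/2}+|z_i|\leq3/4$, at the three angles in question.

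(4) By \eqref{sign} we have $\phi_{ev}(\pi/4+y/N)=(-1)^{N/4}\phi_{ev}(y/N)$. Now use (2) and (3).

(5) Since $\phi$ is an even function we may take the sign $+$, and by (3) we may restrict to the even $b\in\mathcal E$. Let $V$ be the set of indices with $S_i\equiv4\bmod8$. For $i\in V$ the corresponding factor has modulus $|\sin z_i|$, so the vectors $b$ with $|V|\geq4$ contribute $\tO(N^{-2})$. Moreover:
$$|V|\equiv\sum_i(S_i/4)^2=(N/4)^2\mod4$$

If $8\mid N$, only the case $V=\emptyset$ is left. By Lemmas 1.3 and 1.4 its probability is $2^{-r-2}+2^{-N/2-1}=O(N^{-1})$, and by \eqref{sign} the product is then:
$$(-1)^{N/8}\prod_i\cos z_i=(-1)^{N/8}e^{-y^2/2}+\tO(N^{-1})$$
Comparison with \eqref{eighth} gives the result.

If $N\equiv4\bmod8$, only the case $|V|=1$ is left. The set $V$ determines the differences $S_i-S_1$ modulo $8$, hence $Bx$ modulo $2$, by \eqref{rows}. So this case has probability at most $N2^{-r}=N2^{2-N}$. This is negligible, and so is $\phi(\pi/8)$.
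\end{proof}

Let $g$ be the standard Gaussian density, and let $h_m=(-1)^mg^{(m)}/g$ be the Hermite polynomials. For $4\mid m$ we have:
\begin{equation}\label{hermite}
\int_{\mathbb R}y^me^{-y^2/2}e^{-\ii\xi y}dy=2\pi h_m(\xi)g(\xi)
\end{equation}

We obtain a local limit theorem, in which the $2$-rank appears at the second order:

\begin{proposition}
Uniformly in $k\in4\mathbb Z$, and with $\xi=k/N$, we have:
\begin{eqnarray*}
\mu(k)&=&\frac{4g(\xi)}{N}\left(1+\frac{(-1)^{(k-N)/4}}{2}\right)\left(1-\frac{h_4(\xi)}{4N}\right)\\
&&+\ \frac{4g(\xi)}{N}\cdot2^{-r-1}\cos\frac{\pi(k-N)}{8}+\tO(N^{-3})
\end{eqnarray*}
In addition, for $k\equiv N+4\bmod8$ we have, up to a negligible error:
$$\mu(k)=\frac{1}{\pi N}\int_{-10n}^{10n}\phi(y/N)e^{-\ii\xi y}dy$$
\end{proposition}

\begin{proof}
The mass $\mu(k)$ is the average of $\phi(\theta)e^{-\ii k\theta}$ over a period. By Proposition 2.4 we have, up to a negligible error:
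$$\mu(k)=\frac{2}{\pi N}\sum_{l=-1}^2e^{-\ii\pi kl/8}\int_{-10n}^{10n}\phi\left(\frac{\pi l}{8}+\frac{y}{N}\right)e^{-\ii\xi y}dy$$

We insert Lemma 3.1, extend the integrals of the main terms to $\mathbb R$, and use \eqref{hermite}. The terms $l=0,2$ give the first line of the statement. The terms $l=\pm1$ give $\frac{8}{N}g(\xi)\phi(\pi/8)\cos(\pi k/8)$, and by \eqref{eighth} this agrees with the second line. When $N\equiv4\bmod8$ both expressions are negligible, because $r=N-2$.

If $k\equiv N+4\bmod8$, then $\Omega=k$ forces $b$ to be odd, by Proposition 1.2. So we can repeat the computation with $\phi_{odd}$, which is also bounded in modulus by $\Phi$. By Lemma 3.1 (2,3) only the term $l=0$ survives, with $\phi/2$ in place of $\phi$.
\end{proof}

Thus $\mu^1$ depends, to all orders in $N^{-1}$, only on the behavior of $\phi$ near $0$. This is where the invariant $\gamma$ from the introduction comes in.

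\begin{lemma}
We have $\gamma(H\otimes K)=\gamma(H)\gamma(K)$ and $0\leq\gamma(H)\leq1$, with $\gamma(H)=1$ precisely when $H$ is equivalent to a Walsh matrix.
\end{lemma}

\begin{proof}
Multiplicativity is clear. Fix $i_1,i_2,i_3$, and let $p_i=\sum_jH_{i_1j}H_{i_2j}H_{i_3j}H_{ij}$. Then $\sum_ip_i^2=N^2$, so $\sum_ip_i^4\leq N^4$, with equality exactly when the product of the three rows is a row, up to sign. For $H$ dephased, this holds for all triples if and only if the rows form a group, that is, $r=n$. Lemma 1.3 concludes the proof.
\end{proof}

Let $\Gamma$ be a bipartite multigraph with $e$ edges, whose vertices are divided into row vertices and column vertices. We set
$$T_H(\Gamma)=N^{-e}\sum_{i,j}\ \prod_{(u,v)}H_{i(u)j(v)}$$
where $i,j$ label the row and column vertices by elements of $\{1,\ldots,N\}$, and the product is over the edges. For instance $T_H(K_{4,4})=\gamma(H)N^{-9}$. Reductions of the following kind are also used in the study of quantum isomorphisms of Hadamard matrices and graphs \cite{cma}, \cite{gro}.

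\begin{lemma}
Assume that all the degrees in $\Gamma$ are even and positive, that no connected component of $\Gamma$ is a double edge, and that $\Gamma\neq K_{4,4}$. Then for Hadamard matrices $H,K$ of order $N$:
$$|T_H(\Gamma)-T_K(\Gamma)|\leq2N^{-10}$$
\end{lemma}

\begin{proof}
We simplify the graph by two moves, which keep the degrees even and positive.

(1) If there are two parallel edges, we delete them, along with any vertices left isolated. Since $H_{ij}^2=1$, this takes out of $T_H$ a factor $N^{-2}$, $N^{-1}$ or $1$. The factor is $1$ only when the two edges form a whole component.

(2) If there are no parallel edges, and some vertex has degree $2$, we delete it and merge its two neighbors. By orthogonality, this takes out a factor $N^{-1}$.

We end with $T_H(\Gamma)=N^{-m}T_H(\Gamma')$, where $m\geq0$ and $\Gamma'$ do not depend on $H$. If $\Gamma'$ is empty we are done. Otherwise $\Gamma'$ is simple, with all degrees at least $4$, and so has at least $4$ vertices on each side.

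If some side has $5$ or more vertices, then $\Gamma'$ has $e'\geq20$ edges and at most $e'/2$ vertices, so $|T_H(\Gamma')|\leq N^{-e'/2}\leq N^{-10}$. If not, then $\Gamma'=K_{4,4}$. By our assumptions at least one move was made, and the first one had a factor at most $N^{-1}$. So again $|T_H(\Gamma)|\leq N^{-10}$, and the same holds for $K$.
\end{proof}

\begin{lemma}
For Hadamard matrices $H,K$ of order $N$, and $|y|\leq10n$, we have:
$$\phi_H(y/N)-\phi_K(y/N)=\frac{4}{9}\cdot\frac{\gamma(H)-\gamma(K)}{N^9}\,y^{16}e^{-y^2/2}+\tO(N^{-10})$$
\end{lemma}

\begin{proof}
Write $\log\cos z=-z^2/2-\sum_{l\geq2}c_lz^{2l}$, where $c_2=1/12$, and let $R_l=\sum_i(S_i/N)^{2l}$. We always have $0\leq R_l\leq1$, and on $\mathcal E$ we have $R_l\leq n^{2l}N^{1-l}$. Hence:
$$\phi(y/N)=e^{-y^2/2}\sum_{m=0}^9\frac{1}{m!}\,\E\left(-\sum_{l=2}^{10}c_ly^{2l}R_l\right)^m+\tO(N^{-10})$$

Let $\kappa_p$ be the cumulants of a uniform sign, which vanish for $p$ odd, with $\kappa_4=-2$. The joint cumulant of $S_{i_1},\ldots,S_{i_p}$ is $\kappa_p\sum_jH_{i_1j}\ldots H_{i_pj}$, so the moment-cumulant formula gives:
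$$\E(R_{l_1}\ldots R_{l_m})=\sum_\pi\Big(\prod_{\beta\in\pi}\kappa_{|\beta|}\Big)T_H(\Gamma_\pi)$$

Here we have $m$ groups of $2l_1,\ldots,2l_m$ points, and $\pi$ runs over the partitions of all these points into blocks of even size. The graph $\Gamma_\pi$ has the groups as row vertices, the blocks as column vertices, and one edge for each point.

The row degrees are at least $4$, so Lemma 3.4 applies unless $\Gamma_\pi=K_{4,4}$. This exception requires $m=4$ and $l_1=\ldots=l_4=2$, and then occurs for $(4!)^3$ partitions. The coefficient of $y^{16}e^{-y^2/2}T_H(K_{4,4})$ is therefore:
$$\frac{1}{4!}\cdot\frac{1}{12^4}\cdot(4!)^3\cdot(-2)^4=\frac{4}{9}$$
Subtracting the expansions for $H$ and $K$ gives the result.
\end{proof}

We can now prove Theorem B. Our convention is $\|\nu\|_{TV}=\frac{1}{2}\sum_k|\nu(k)|$.

\begin{theorem}
For Hadamard matrices $H,K$ of order $N$ we have
\begin{eqnarray*}
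\|\mu^0_H-\mu^0_K\|_{TV}&=&\frac{1}{6}\left|2^{-r(H)}-2^{-r(K)}\right|+\tO(N^{-2})\\
\|\mu^1_H-\mu^1_K\|_{TV}&=&\Lambda\,|\gamma(H)-\gamma(K)|\,N^{-9}+\tO(N^{-10})
\end{eqnarray*}
where $\Lambda=\frac{2}{9}\int_{\mathbb R}|h_{16}|g$. These distances are $O(N^{-1})$ and $O(N^{-9})$, and both orders are attained along the powers of $2$.
\end{theorem}

\begin{proof}
On $N+8\mathbb Z$ we have $\mu^0=\frac{4}{3}\mu$, and the first formula in Proposition 3.2 gives:
$$|\mu^0_H(k)-\mu^0_K(k)|=\frac{8g(\xi)}{N}\cdot\frac{1}{3}\left|2^{-r(H)}-2^{-r(K)}\right|+\tO(N^{-3})$$

On $N+4+8\mathbb Z$ we have $\mu^1=4\mu$. The second formula there, with Lemma 3.5 and \eqref{hermite}, gives:
$$\mu^1_H(k)-\mu^1_K(k)=\frac{8g(\xi)}{N}\cdot\frac{4}{9}\,h_{16}(\xi)\,\frac{\gamma(H)-\gamma(K)}{N^9}+\tO(N^{-11})$$

Hoeffding's inequality, applied for fixed $b$, shows that $P(|\Omega|>nN)\leq2e^{-n^2/2}$, which is negligible. So we only have to sum over the $\tO(N)$ values of $k$ with $|k|\leq nN$. The main terms give Riemann sums of mesh $8/N$ for $g$ and $|h_{16}|g$. These functions have bounded variation and Gaussian decay, so the sums are within $O(N^{-1})$ of the integrals over $\mathbb R$. Since $2^{-r}\leq N^{-1}$ and $0\leq\gamma\leq1$, we obtain the two formulae and the two upper bounds.

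Finally, there are five classes of Hadamard matrices of order $16$, see \cite{ha16}. Pick $K_0$ not equivalent to $W_{16}$, and take $H=W_N$ and $K=K_0\otimes W_{N/16}$. By Lemma 3.3, $\gamma(H)-\gamma(K)=1-\gamma(K_0)$ is a positive constant. In particular $K$ is not equivalent to $W_N$, so $r(K)\geq n+1$, and $2^{-r(H)}-2^{-r(K)}\geq1/(2N)$.
\end{proof}

\section{Concluding remarks}

Theorem 3.6 gives a sharp form to the universality conjecture in \cite{ba1}: the glows of the Hadamard matrices of order $N$ form a set of diameter $O(N^{-1})$ in total variation, and the exponent cannot be improved. By Theorem 1.5, the distance between two glows is already seen modulo $16$, up to $\tO(N^{-2})$. The Walsh glow, proposed in \cite{ba1} as the universal measure, is extremal for both invariants $r$ and $\gamma$. Here are two further consequences:
\begin{enumerate}
\item The masses $\mu(k)$ were observed in \cite{ba1} to be monotone along $8\mathbb N$, for $N\leq16$. This does not persist. For $W_N$, Proposition 3.2 gives $\mu(16)-\mu(8)=4g(0)N^{-2}+\tO(N^{-3})$, which is positive for $N$ large.

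\item For a fixed odd prime $p$, the rank $r_p$ of $H$ over $\mathbb F_p$ is at least $c_p(\log N)^2$, with $c_p>0$. Indeed, some value $s$ of $Hb\bmod p$ has probability at least $p^{-r_p}$, and Lemma 2.2 applies with $\theta=\pi/p$, $\psi=\theta s$ and $L=n^3$. By contrast, the $2$-rank can be as small as $\log_2N$.
\end{enumerate}

Two questions remain open. First, we do not know whether $\alpha=1/4$ can be replaced by $1/2$ when $9\mid N$. The only angles at issue are those in case (4) of Proposition 2.4.

Second, by Proposition 2.5 the Walsh bias at $\theta=\pi/2^{\ell+2}$ is $2^{-(1+o(1))n^\ell/\ell!}$. Formula \eqref{eighth} and Proposition 2.4 show that at $\ell=1,2$ no Hadamard matrix of order $2^n$ has a larger bias, on this logarithmic scale. Is the same true for every $\ell$?

\end{document}
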